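# Meritocratic Fairness When No Two Candidates Are Alike

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kearns, Roth and Wu (2017) showed how to select k of n candidates fairly when a candidate's quality is her unknown percentile within her own population. Their guarantees need many identically distributed peers for every candidate, and they left richer representations open. We study candidates with feature vectors that shift their scores by an unknown linear function. The rest of the score has an arbitrary unknown continuous distribution in each population. We show that the cost of fairness is governed by the *maximum leverage* h of the features. For every feature matrix, we estimate all n percentiles to within $O(\sqrt{h\ln(n/\delta)})$ with probability $1-\delta$. The constant is absolute, and no density, moment or symmetry assumption is made. This gives an $(\varepsilon,\delta)$-approximately fair algorithm with regret $O(h\ln(n/\delta)/\varepsilon^2)$ for $\varepsilon\le1$. When $\varepsilon$ is constant, $\delta\le n^{-3}$, and $k\le n/4$ is not too small, this high-probability bound is optimal for every feature matrix of rank at least two. The dependence on $\varepsilon$ is also optimal when the leverages are balanced. If features may change the spread of scores as well, a single unusual candidate can force constant regret.

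## 1 Introduction

A scholarship committee wants to reward the students who did best given their circumstances. It knows each applicant's test score, school, neighborhood and family income. A natural measure of merit is the applicant's percentile among all potential applicants in the same circumstances. The committee cannot observe this percentile, and would still like to promise that no applicant has much better odds than a more deserving one.

Kearns, Roth and Wu (2017), henceforth KRW, showed how to keep this promise when the applicants fall into large populations of identically distributed individuals. Their guarantee depends on the size m of the smallest population. If the committee treats each combination of circumstances as a population, then $m=1$ and the guarantee is empty. If it merges combinations, it is fair with respect to the wrong percentiles. KRW raise richer representations of individuals as an open direction (their footnote 3).

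The usual remedy is to regress scores on circumstances and rank the residuals. But KRW's promise holds for every score distribution, and standard regression guarantees do not preserve this. Suppose that a tenth of the noise distribution is packed into a very narrow spike. A regression error far below the standard deviation can then reorder a tenth of the pool according to circumstances alone. Nor is it enough to be accurate for most applicants, because fairness is owed to each of them. We ask when the distribution-free promise can be kept, and at what cost.

### 1.1 Our Results

In our model, a score is a linear function of known features plus an individual term. Each population has its own unknown coefficients and its own unknown continuous distribution of individual terms. Without features, this is the model of KRW.

Let h be the largest leverage of a candidate, that is, the largest diagonal entry of the least squares hat matrix. It can be computed before any score is seen. Our results say that $1/h$ takes over the role of the smallest population size.

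The main technical result (Theorem 3.1) estimates every candidate's percentile to within $O(\sqrt{h\ln(n/\delta)})$, with smaller error near the top of the pool. It holds for every feature matrix, uniformly over all continuous distributions. From it we obtain an approximately fair algorithm that selects exactly k candidates (Theorem 3.5). Our lower bounds (Theorem 4.1) apply to all fair algorithms, including those that know the shape of the noise distribution. Table 1 collects the bounds.

| Setting | Upper bound | Lower bound |
|---|---|---|
| No features, as analyzed by KRW | $\tilde O\big(\frac1\varepsilon\sqrt{\frac{k}{nm}}+\frac1{m\varepsilon^2}\big)$ | for exact fairness only |
| Any features | $O(h\ln(n/\delta)/\varepsilon^2)$ | $\Omega(\min\{h\ln(1/\delta),\,k/n\})$ |
| Balanced features | $O(h\ln(n/\delta)/\varepsilon^2)$ | $\Omega(\min\{h\ln(1/\delta)/\varepsilon^2,\,k/n\})$ |

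Table 1: Regret that a fair algorithm can guarantee with probability $1-\delta$, for $\varepsilon\le1$. Our lower bounds assume rank at least two, $\delta\le n^{-3}$, and $k_0\le k\le n/4$ for a constant $k_0$. "Balanced" means that h is at most a constant times the average leverage.

For example, take one population with one candidate for each of the $n=2^q$ profiles of q binary attributes. No candidate has a peer, so the bound of KRW is vacuous. However, $h=(q+1)/n$, and our regret is $O(\ln n\cdot\ln(n/\delta)/(n\varepsilon^2))$.

The assumption that features only shift scores matters. Corollary 4.3 shows that the guarantee cannot be extended to features that also rescale them.

### 1.2 Related Work

We use the fairness definition of KRW, which descends from Dwork et al. (2012) and Joseph et al. (2016). We also take from KRW the square-root scale for percentiles, and from Joseph et al. and KRW the idea of chaining candidates in lower bounds. Our selection probabilities are a capped form of the exponential mechanism (McSherry and Talwar, 2007).

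Measuring merit by percentile given circumstances is due to Roemer (1998), and additive residuals play a similar role in Kusner et al. (2017). Zhu and Ryzhov (2022) study hiring in a linear model under statistical parity. Generali Lince et al. (2026) give rates for counterfactually fair prediction, and Goldberg et al. (2026) design lotteries that are smooth in observed scores. These guarantees concern other criteria than the order of unobserved percentiles.

Leverage has been central to robust regression since Huber (1973), who also identified the bias that asymmetric noise causes in high dimensions. Mammen (1996) studies the empirical distribution of residuals under smoothness assumptions. Two results are closest to Theorem 3.1. First, d'Orsi et al. (2021) handle symmetric noise with very little mass near zero, and bound the *average* squared error for well-spread designs. Second, Lei et al. (2018) analyze single coordinates for fixed designs, assuming a strongly convex loss, light-tailed noise and further regularity of the design. We know of no earlier bound of this order on all individual percentiles that is uniform over designs and noise distributions.

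Several of our tools have precedents. Subtracting pairs of observations to symmetrize noise is standard (e.g., Pensia et al., 2020), and Honoré and Powell (1994) trim pairs to restore symmetry after truncation. Our perturbation argument is in the leave-one-out tradition of Lei et al. Our descent through scales resembles the method of Lepskii (1990).

## 2 Model and Preliminaries

There are $n\ge2$ candidates, divided into d populations. Candidate a has a fixed, known feature vector $z_a$. If she belongs to population j, her observed score is

$$x_a=\langle\theta_j,z_a\rangle+\xi_a,\qquad \xi_a\sim\mathcal F_j .$$

The $\xi_a$ are independent. An *instance* consists of the unknown vectors $\theta_j$ and the unknown continuous CDFs $\mathcal F_j$. The *CCDF value* of a is $p_a=1-\mathcal F_j(\xi_a)$. It is the chance that another person with the same population and features would outscore her. The $p_a$ are independent and uniform on $[0,1]$, and smaller values are better.

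An algorithm sees the scores X and selects exactly $k\ge1$ candidates. Let $\pi_a=\pi_a(X)$ be the probability, over all of its coins, that it selects a. With $p_{(1)}\le\dots\le p_{(n)}$ the sorted CCDF values, the *regret* is

$$\mathcal R=\frac1k\Big(\sum_a\pi_ap_a-\sum_{i\le k}p_{(i)}\Big).$$

Its expectation is within $1/(2n)$ of the regret used by KRW. For every $y$ we have $\sum_a(y-p_a)_+\ge ky-\sum_{i\le k}p_{(i)}$, and therefore

$$k\mathcal R\le\sum_a\big[\pi_a(p_a-y)_++(1-\pi_a)(y-p_a)_+\big],\quad\text{with equality at }y=p_{(k)}.\tag{1}$$

The symbols $\lesssim,\gtrsim,\asymp,O,\Omega$ hide absolute constants. For a symmetric matrix, $Q\asymp\lambda$ means that every eigenvalue of Q is $\asymp\lambda$.

### 2.1 Fairness Formulation

**Definition 2.1** (Approximate ex-interim fairness; KRW). An algorithm is *$(\varepsilon,\delta)$-fair* if on every instance, with probability at least $1-\delta$ over X, all pairs with $p_a\ge p_b$ satisfy $\pi_a\le e^\varepsilon\pi_b$.

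### 2.2 Leverage

Let $\mathcal V\subseteq\mathbb R^n$ be the space of vectors that are affine functions of the features within each population. Let H be the orthogonal projection onto $\mathcal V$, and call $R=\dim\mathcal V$ the *rank*.

**Definition 2.2.** The *leverage* of a is $h_a=H_{aa}$, and $h=\max_ah_a$. The features are *$\kappa$-balanced* if $h\le\kappa R/n$.

The average leverage is $R/n$, and every $h_a$ is at least $1/n$. Without features, $h=1/m$. The rank is at least two unless all candidates have the same population and the same features.

## 3 An Approximately Fair Algorithm

The algorithm rests on the following confidence bound, which extends Lemma 3.2 of KRW from $1/m$ to h.

**Theorem 3.1.** *Fix any features and any $\beta\in(0,1/2]$, and let $L=\ln(n/\beta)$. On every instance, with probability at least $1-\beta$ over the scores and its coins, the algorithm* Descend *returns $\hat p_1,\dots,\hat p_n\in[0,1]$ with*

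$$\big|\sqrt{\hat p_a}-\sqrt{p_a}\big|\le C\sqrt{hL}\quad\text{for all }a,$$

*where C is an absolute constant.*

The construction has three parts.

1. We show that an estimating equation with random signs is accurate for every candidate at once.
2. We pair candidates so that the signs are exactly uniform under any noise distribution, and so that a spike in the distribution supplies curvature. A spike heavy enough to disturb the percentiles then lets us halve the regression error.
3. We halve the error until no such spike remains, and convert the estimates into selection probabilities.

Each population is estimated separately. Until Section 3.4, fix one population, write m for its size, and drop the index j. We center and whiten its features, discarding redundant directions. This shifts all $\xi_a$ by a constant and changes no CCDF value. The vectors $\bar z_a=(m^{-1/2},z_a)$ then satisfy

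$$\sum_a\bar z_a\bar z_a^\top=I,\qquad\|\bar z_a\|^2=h_a\le h .$$

Define

$$\mathrm{err}(\theta')=\max_a|\langle z_a,\theta'-\theta\rangle|,\qquad\Phi(t)=\sqrt{1-\mathcal F(t)},\qquad\omega(r)=\sup_t\big[\Phi(t)-\Phi(t+r)\big].$$

The modulus $\omega$ is subadditive. We seek an estimate with error at most r, for some r with $\omega(r)\lesssim\sqrt{hL}$. This r is unknown and may be arbitrarily small.

### 3.1 Estimating Equations with Random Signs

**Lemma 3.2.** *Let $v_1,\dots,v_N$ satisfy $\|v_i\|^2\le h$ and $\sum_iv_iv_i^\top\preceq\Lambda I$. Let $g_i:\mathbb R\to\mathbb R$ have bounded, M-Lipschitz derivatives. Suppose that $|g_i(\tau)+g_i(-\tau)|\le M$ for all $\tau$, and that $\sum_i(\inf g_i')\,v_iv_i^\top\succeq\mu I$ with $\mu>0$. For $\sigma\in\{\pm1\}^N$ put*

$$\Psi_\sigma(u)=\sum_i\sigma_i\,g_i(\sigma_i\langle v_i,u\rangle)\,v_i .$$

*Then $\Psi_\sigma$ is the gradient of a $\mu$-strongly convex function. In particular it has a unique zero $u(\sigma)$, and*

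$$\|u-u(\sigma)\|\le\|\Psi_\sigma(u)\|/\mu\quad\text{for all }u.\tag{2}$$

*If $\nu=M^2\Lambda h/\mu^2\le1$ and $\sigma$ is uniform, then for all z with $\|z\|^2\le h$ and all $t>0$,*

$$\Pr\big[|\langle z,u(\sigma)\rangle|>t\big]\le2e^{-t^2/(4\nu)} .$$

*Proof.* The Jacobian of $\Psi_\sigma$ is symmetric and at least $\mu I$ everywhere, which gives the first claims.

Fix $\sigma$, and write $u=u(\sigma)$. Let $u+\Delta_i$ be the zero after the i-th sign is flipped. The flip changes only the i-th term, so $\Psi_\sigma(u+\Delta_i)=\rho_iv_i$ with $|\rho_i|\le M$. By (2), $\|\Delta_i\|\le M\sqrt h/\mu$. Let Q be the Jacobian of $\Psi_\sigma$ at u. Taylor's theorem gives

$$\rho_iv_i=Q\Delta_i+\sum_lE_{il}v_l,\qquad|E_{il}|\le\tfrac M2A_{il},\qquad A_{il}=\langle v_l,\Delta_i\rangle^2 .$$

Let $V=\max_{\|z\|^2\le h}\sum_i\langle z,\Delta_i\rangle^2$. The row sums of A are at most $\Lambda\|\Delta_i\|^2\le\nu$, and its column sums are at most V. Hence its operator norm is at most $\sqrt{\nu V}$.

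Take z attaining V, and put $G_l=z^\top Q^{-1}v_l$. Then $\|G\|^2\le\Lambda h/\mu^2=\nu/M^2$, and

$$\langle z,\Delta_i\rangle=\rho_iG_i-\sum_lE_{il}G_l .$$

Taking the Euclidean norm over i,

$$\sqrt V\le M\|G\|+\tfrac M2\sqrt{\nu V}\,\|G\|\le\sqrt\nu+\tfrac\nu2\sqrt V .$$

So $V\le4\nu$ at every $\sigma$. Finally, $u(-\sigma)=-u(\sigma)$, so $\langle z,u(\sigma)\rangle$ has mean zero. Concentration on the cube (Fact A.4) completes the proof. □

### 3.2 The Refit Subroutine

To *pair* a set of candidates, drop its last member if its size is odd, split it into two halves by index, and match the halves uniformly at random.

The subroutine works with a pilot estimate $\tilde\theta$, a bound r on the pilot's error, and two disjoint blocks $B,B'$ of fresh candidates. Let $\tilde\xi_a=x_a-\langle z_a,\tilde\theta\rangle$. For a pair $i=(a,b)$ define

$$v_i=\frac{z_a-z_b}2,\qquad S_i=\frac{\tilde\xi_a+\tilde\xi_b}2,\qquad y_i(\theta')=\frac{x_a-x_b}2-\langle v_i,\theta'\rangle .$$

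Fix an odd, twice continuously differentiable function $\psi$ with $0\le\psi'\le1$, $\psi'=1$ on $[-10,10]$, and $\psi'=0$ outside $[-11,11]$. The absolute constant $c_*\in(0,1]$ is chosen in the analysis.

> **Algorithm 1** Refit$(\hat\theta,c,s)$
>
> **Input:** a current estimate $\hat\theta$, a center $c\in r\mathbb Z$, and a scale $s\in(0,r]$.
>
> Pair B. For each of these *coarse* pairs, let
> $$\phi_i(y)=\psi\Big(\frac{S_i-c+y}r\Big)-\psi\Big(\frac{S_i-c-y}r\Big).$$
> Pair $W_c=\{a\in B':|\tilde\xi_a-c|\le20r\}$. For each of these *fine* pairs, let
> $$\phi_i(y)=c_*\,\mathbf 1\big[|S_i-c|\le4r\big]\,\big(\psi(y/s)-\psi(y/r)\big).$$
> **Output:** a minimizer of $\sum_i\int_0^{y_i(\theta')}\phi_i(y)\,dy$ subject to $\max_a|\langle z_a,\theta'-\hat\theta\rangle|\le2s$.

The pairings of B and of each $W_c$ are drawn once and reused in later calls.

Each $\phi_i$ is odd, and $S_i$ is unchanged when $\xi_a$ and $\xi_b$ are exchanged. This produces the uniform signs. The fine pairs supply curvature at the scale s. Their functions $\phi_i$ vanish for large y, which silences the pairs whose symmetry was broken by selection into $W_c$. The price is some negative curvature at the scale r, which the coarse pairs offset.

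Below, K is a large absolute constant. It is chosen last, and the constants hidden in Lemma 3.3 do not depend on it.

**Lemma 3.3.** *Let $w\in(0,1]$ and $\lambda=KhL/w^2\le1/8$. Fix blocks $B,B'$ for each of which $\sum\bar z_a\bar z_a^\top$ has eigenvalues in $[\lambda/2,2\lambda]$. Fix $\tilde\theta$ and $r>0$ with $\mathrm{err}(\tilde\theta)\le r$ and $\omega(r)\le w$. Call $(c,s)\in r\mathbb Z\times(0,r]$* admissible *if $\Phi$ drops by at least $w/4$ across some interval $I\subseteq[c-3r,c+3r]$ of length $5s$.*

*Except with probability $n^{O(1)}e^{-\Omega(KL)}$ over the pairings and the scores in $B\cup B'$, the following holds. For all admissible $(c,s)$ and all $\hat\theta$ with $\mathrm{err}(\hat\theta)\le s$, the program in* Refit$(\hat\theta,c,s)$ *is convex and its output has error at most $s/2$.*

The lemma holds at all scales simultaneously. The same two blocks can therefore be used for any number of halvings.

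### 3.3 Confidence Intervals for CCDF Values

If $KhL>1/8$, Theorem 3.1 is trivial. Otherwise, the *levels* are those $w\in\{1,\frac12,\frac14,\dots\}$ with $\lambda_w=KhL/w^2\le1/8$. Note that $2\sum_w\lambda_w\le1/3$.

> **Algorithm 2** Descend$(X,\beta)$
>
> 1. Assign each candidate independently to at most one block. The *monitor* and *starting* blocks each have probability $1/3$. The blocks $B_w$ and $B_w'$ each have probability $\lambda_w$. If $\sum\bar z_a\bar z_a^\top$ over some block has an eigenvalue that is not within a factor 2 of the block's probability, output $\hat p\equiv1$.
> 2. Pair the starting block. Let $\hat\theta$ minimize $\sum_iy_i(\theta')^2$, and let s be the square root of the minimum.
> 3. Throughout, let $\hat\Phi(t)$ be the square root of the fraction of monitor candidates with $x_a-\langle z_a,\hat\theta\rangle>t$, for the current $\hat\theta$. For each level w, in decreasing order:
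>    - Set $\tilde\theta=\hat\theta$, $r=s$ and $(B,B')=(B_w,B'_w)$.
>    - While some t has $\hat\Phi(t)-\hat\Phi(t+3s)>3w/8$: let c be a multiple of r nearest to $t+3s/2$, replace $\hat\theta$ by Refit$(\hat\theta,c,s)$, and halve s.
> 4. **Output** $\hat p_a=\hat\Phi(x_a-\langle z_a,\hat\theta\rangle)^2$ for every a.

*Proof of Theorem 3.1.* By Fact A.2, the check in step 1 passes except with probability $n^{O(1)}e^{-\Omega(KL)}$. Condition on the blocks. The monitor has at least $m/6$ members. By Fact A.1, except with probability $e^{-3L}$, there is $\zeta\lesssim\sqrt{L/m}\le\sqrt{hL}$ such that whenever $\mathrm{err}(\hat\theta)\le s$,

$$\Phi(t+s)-\zeta\le\hat\Phi(t)\le\Phi(t-s)+\zeta\quad\text{for all }t.\tag{3}$$

Every level has $w^2\ge8KhL$, so $\zeta\le w/16$ for large K.

We claim that level w begins with $\mathrm{err}(\tilde\theta)\le r$ and $\omega(r)\le w$. For $w=1$ this follows from Lemma B.2 and $\omega\le1$. Suppose it holds at level w. The pilot and r do not depend on the scores in $B_w\cup B_w'$, so we may assume the conclusion of Lemma 3.3.

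If $\mathrm{err}(\hat\theta)\le s$ and the loop finds t, then by (3), $\Phi$ drops by at least $3w/8-2\zeta\ge w/4$ across $[t-s,t+4s]$. This interval lies in $[c-3r,c+3r]$, so $(c,s)$ is admissible. The iteration therefore preserves $\mathrm{err}(\hat\theta)\le s$. The loop ends because $\Phi$ is uniformly continuous. At that point (3) gives $\omega(s)\le3w/8+2\zeta\le w/2$, which proves the claim for the next level.

After the last level, $\mathrm{err}(\hat\theta)\le s$ and $\omega(s)\le\sqrt{8KhL}$. Each residual is within s of $\xi_a$, so (3) yields

$$\big|\sqrt{\hat p_a}-\Phi(\xi_a)\big|\le2\omega(s)+\zeta\le C\sqrt{hL}.$$

There are $O(\ln n)$ levels. For large K the total failure probability is at most $e^{-L}=\beta/n$. A union bound over the populations finishes the proof. □

Descend halts almost surely, even when the events above fail. When they hold, the number of convex programs it solves is logarithmic in n and in the dynamic range of the noise (Lemma B.3).

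### 3.4 Wrapping Up

> **Algorithm 3** FairSelect$(X,\varepsilon,\delta,k)$
>
> If $\varepsilon<1/n$, select k candidates uniformly at random. Otherwise do so with probability $1/n$, and with the remaining probability proceed as follows.
>
> 1. Run Descend on each population with $\beta=\delta/(4n^3)$. Let $\gamma=C\sqrt{h\ln(n/\beta)}$ and $\Gamma=4\gamma/\varepsilon$.
> 2. Let $\varpi_a=\min\{1,\exp((t-\sqrt{\hat p_a})/\Gamma)\}$, with $t\le1$ chosen so that $\sum_a\varpi_a=k$.
> 3. Select exactly k candidates with marginals $\varpi$, by systematic sampling (Madow, 1949).

**Lemma 3.4.** *Let $\varepsilon\le1$. Suppose that $|\sqrt{\hat p_a}-\sqrt{p_a}|\le\gamma$ for all a. Suppose also that $N(y)=\#\{a:\sqrt{p_a}\le y\}$ satisfies $|\sqrt{N(y)/n}-y|\le\gamma$ for all $y\in[0,1]$. Then $p_a\ge p_b$ implies $\varpi_a\le e^{\varepsilon/2}\varpi_b$, and $\varpi$ has regret $O(\Gamma^2)$.*

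**Theorem 3.5.** *For any features, $1\le k\le n$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$,* FairSelect *is $(\varepsilon,\delta)$-fair. On every instance, with probability at least $1-\delta$, its regret is*

$$O\Big(\frac{h\ln(n/\delta)}{\varepsilon^2}\Big).$$

*Proof.* If $\varepsilon<1/n$, both claims are trivial. Otherwise, for C large enough, Theorem 3.1 and Fact A.1 show that the hypotheses of Lemma 3.4 fail with probability at most $2\beta$.

Definition 2.1 concerns probabilities averaged over all coins, including those of Descend. By Markov's inequality, with probability at least $1-\delta$ over X, the hypotheses fail with conditional probability at most $1/(2n^3)$. Fix such an X. The uniform lottery ensures $\pi_b\ge1/n^2$. Thus $p_a\ge p_b$ implies

$$\pi_a\le e^{\varepsilon/2}\pi_b+\frac1{2n^3}\le\Big(e^{\varepsilon/2}+\frac\varepsilon2\Big)\pi_b\le e^\varepsilon\pi_b .$$

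The regret is at most $O(\Gamma^2)+1/n+1/(2n^3)$, and $1/n\le h$. □

## 4 Lower Bounds for Approximate Fairness

We now show that the dependence on leverage is necessary. A candidate with high leverage can be moved past many others by a change of coefficients that the data cannot rule out. A fair algorithm must treat all of them much as it treats her, and hence much as it treats one another.

**Theorem 4.1.** *There is an absolute constant $k_0$ for which the following holds. Fix any features of rank $R\ge2$. Let $k_0\le k\le n/4$, $\varepsilon\in(0,1]$ and $0<\delta\le n^{-3}$. Put $\alpha=k/n$ and $\eta=\min\{h\ln(1/\delta),\alpha\}$. There is an instance on which every $(\varepsilon,\delta)$-fair algorithm satisfies the following.*

1. *Its regret is $\Omega(\eta)$ with probability at least $\max\{1/n,\ \Omega(\sqrt{\alpha\eta})\}$.*
2. *If the features are $\kappa$-balanced and k exceeds a constant depending on $\kappa$, then with probability at least $1/2$ its regret is $\Omega_\kappa(\min\{h\ln(1/\delta)/\varepsilon^2,\ \alpha\})$.*

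The proof uses fairness only on instances in which every $\mathcal F_j$ is a translate of one known distribution. Since $\ln(n/\delta)\asymp\ln(1/\delta)$ in this range, Theorems 3.5 and 4.1 give the following.

**Corollary 4.2.** *Fix $\varepsilon\in(0,1]$, and let $R\ge2$ and $\delta\le n^{-3}$.*

1. *If $\max\{k_0,\,nh\ln(1/\delta)\}\le k\le n/4$, the smallest regret that a fair algorithm can guarantee with probability $1-\delta$ on all instances is $\Theta_\varepsilon(h\ln(1/\delta))$.*
2. *If $n\to\infty$ with $k\le n/4$ and $k=\Omega(n)$, then fair algorithms with vanishing worst-case expected regret exist if and only if $h\ln(1/\delta)\to0$.*

The lower bound also limits how far the model can be enlarged.

**Corollary 4.3.** *Consider one population with scores $x_a=\theta_0+\langle\theta,z_a\rangle+\ell(z_a)\xi_a$, where $\ell$ may be any affine function that is positive on the pool. Suppose that some $z_{a^*}$ lies outside the convex hull of the other candidates' features. For $k,\varepsilon,\delta$ as in Theorem 4.1, there is an instance on which every fair algorithm has regret $\Omega(k/n)$ with probability $\Omega(k/n)$.*

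*Proof.* Some affine $\ell_0$ vanishes at $z_{a^*}$ and is at least 1 at the other candidates. Take $\ell=\ell_0+1/n$. Dividing each score by $\ell(z_a)$ gives our model with features $(1,z_a)/\ell(z_a)$, whose span contains the constant vector. The span also contains the vector with entries $1/(n\ell(z_a))$, which equals 1 at $a^*$ and is at most $1/n$ elsewhere. Hence $R\ge2$ and $h\ge1/2$. Apply Theorem 4.1 with $\eta=\alpha$. □

With binary features, the hypothesis holds as soon as one candidate has a unique profile.

## A Basic Probability Tools

**Fact A.1.** *Take $N\le n$ independent draws from a continuous distribution, with CCDF $p(\cdot)$ and empirical CCDF $\hat p(\cdot)$. If $L\ge\ln n$, then except with probability $e^{-3L}$, $\sup_t|\sqrt{\hat p(t)}-\sqrt{p(t)}|\lesssim\sqrt{L/N}$.*

Indeed, at points where p is a multiple of $1/N$, Bernstein's inequality and a union bound give $|\hat p-p|\lesssim\sqrt{pL/N}+L/N$. This implies the claim at those points. Between consecutive points both functions are monotone, and $\sqrt p$ changes by at most $N^{-1/2}$. By reflection, the same bound holds for CDFs.

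**Fact A.2** (Tropp, 2012). *Let Y be a sum of independent positive semidefinite matrices of dimension at most n and norm at most h. If $\mu_-I\preceq\mathbb EY\preceq\mu_+I$, then*

$$\Pr[\lambda_{\min}(Y)\le\mu_-/2]\le ne^{-\mu_-/(8h)},\qquad\Pr[\lambda_{\max}(Y)\ge2\mu_+]\le ne^{-\mu_+/(3h)} .$$

**Fact A.3** (Mackey et al., 2014, Corollary 10.3). *Let $(A_{ab})_{a,b\le N}$ be symmetric matrices of dimension at most n and norm at most h, whose sum is zero. Let $V=\frac1N\|\sum_{a,b}A_{ab}^2\|$. For a uniformly random permutation $\varsigma$,*

$$\Pr\Big[\lambda_{\max}\Big(\sum_aA_{a\varsigma(a)}\Big)\ge t\Big]\le n\exp\Big(\frac{-t^2}{12V+4\sqrt2\,ht}\Big).$$

**Fact A.4** (Boucheron et al., 2013, Theorem 5.3). *Suppose that $f:\{\pm1\}^N\to\mathbb R$ satisfies $\sum_i(f(\sigma)-f(\sigma^{(i)}))^2\le V$ for all $\sigma$, where $\sigma^{(i)}$ has its i-th sign flipped. For uniform $\sigma$, $\Pr[|f-\mathbb Ef|>t]\le2e^{-t^2/V}$.*

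**Fact A.5** (Pinelis, 1994). *For Euclidean vectors $y_i$ and independent uniform signs, $\Pr[\|\sum_i\sigma_iy_i\|\ge t]\le2\exp(-t^2/(2\sum_i\|y_i\|^2))$.*

## B Missing Proofs for Section 3

Call an event *very likely* if it fails with probability at most $n^{O(1)}e^{-\Omega(KL)}$. An intersection of $n^{O(1)}$ such events is very likely. For a pair $i=(a,b)$ write $D_i=(\xi_a-\xi_b)/2$, so that $y_i(\theta')=D_i+\langle v_i,\theta-\theta'\rangle$.

**Lemma B.1.** *Let W be a fixed set with $\sum_{a\in W}\bar z_a\bar z_a^\top\asymp\lambda$, where $\lambda\gtrsim KhL$. When W is paired, it is very likely that $\sum_iv_iv_i^\top\asymp\lambda$.*

*Proof.* Dropping one candidate changes the matrix by at most h in norm, so we may assume that W has halves $W_1,W_2$ of size N. Every pairing satisfies $\sum_iv_iv_i^\top\preceq\frac12\sum_Wz_az_a^\top\preceq O(\lambda)I$.

The mean of $\sum_iv_iv_i^\top$ is $E=\frac1N\sum_{a\in W_1,b\in W_2}v_{ab}v_{ab}^\top$. Fix a unit vector u. Let $\bar y_1,\bar y_2$ be the means of $\langle z_a,u\rangle$ on the two halves, and let $Q_1,Q_2$ be the centered sums of squares. Then

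$$4u^\top Eu=Q_1+Q_2+N(\bar y_1-\bar y_2)^2\ge\min_t\sum_{a\in W}(\langle z_a,u\rangle-t)^2\gtrsim\lambda .$$

The last step uses $\langle z_a,u\rangle-t=\langle\bar z_a,(-t\sqrt m,u)\rangle$.

Now apply Fact A.3 to $A_{ab}=E/N-v_{ab}v_{ab}^\top$. These matrices have norm at most h, and $\frac1N\sum A_{ab}^2\preceq hE\preceq O(h\lambda)I$. A deviation of $\lambda_{\min}(E)/2$ therefore has probability at most $ne^{-\Omega(\lambda/h)}$. □

*Proof of Lemma 3.3.* Call the interval I in the definition of admissibility a *witness*. Every witness has $\mathcal F$-mass at least $w^2/16\ge KhL/2\ge4/n$. Each point lies in at most seven of the intervals $[c-3r,c+3r]$, so at most $2n$ centers have a witness. It suffices to treat one such center c.

**Step 1: masses.** Put $T=\Phi(c-21r)^2$ and $q=w\sqrt T$. Let $I=[t,t']$ be a witness. Then $\Phi(t)\ge w/4$, and subadditivity gives $\sqrt T\le\Phi(t)+24w\le97\Phi(t)$. Since $\mathcal F(I)=\Phi(t)^2-\Phi(t')^2$, we obtain

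$$q/388\le\mathcal F(I)\le\mathcal F([c-21r,c+21r])\le42w\cdot2\sqrt T=84q .$$

Also $\sqrt T\ge w/4$, so $w^2/4\le q\le4T$ and $\lambda q\ge KhL/4$.

Fix a point of CDF value $i/n$ for each $0<i<n$. Let $\mathcal G$ be the family of intervals between such points that lie in $[c-3r,c+3r]$ and have mass at least $q/776$. Then $|\mathcal G|\le n^2$. Rounding a witness inward loses mass at most $2/n$, so every witness contains a member of $\mathcal G$.

**Step 2: matrix bounds.** We claim that the following are very likely for all $G\in\mathcal G$, with absolute constants $c_1,C_1>0$. Each statement is about the sum of $v_iv_i^\top$ over the indicated pairs.

- (a) Coarse pairs with at least one $\xi$-value in G: the sum is $\succeq c_1\lambda qI$.
- (b) Coarse pairs with at least one $\xi$-value above $c-21r$: the sum is $\preceq C_1\lambda TI$.
- (c) All fine pairs: the sum is $\preceq C_1\lambda qI$.
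- (d) Fine pairs with both $\xi$-values in G: the sum is $\succeq c_1\lambda qI$.

By Lemma B.1, the sum over all coarse pairs is $\asymp\lambda$. Given the pairing, the pairs qualify independently, with probability $\gtrsim q$ in (a) and at most $2T$ in (b). Fact A.2 gives both statements.

Write $\tilde\xi_a=\xi_a+e_a$, where $e_a$ is fixed and $|e_a|\le r$. A candidate $a\in B'$ enters $W_c$ exactly when $\xi_a$ lies in a fixed interval $U_a$ with

$$[c-19r,c+19r]\subseteq U_a\subseteq[c-21r,c+21r].$$

These events are independent and have probability $\asymp q$. By Fact A.2 and Lemma B.1, the sum over all fine pairs is $\asymp\lambda q$, which gives (c). Given $W_c$ and its pairing, the $\xi_a$ in $W_c$ are independent, with law $\mathcal F$ conditioned on $U_a$. Each lies in G with probability $\gtrsim1$, so Fact A.2 gives (d).

We set $c_*=\min\{1,c_1/C_1\}$.

**Step 3: uniform signs.** Call a coarse pair *active* if it is counted in (b). Call a fine pair *active* if $|S_i-c|\le4r$ and $|D_i|\le14r$. The pairs in (a) and (d) are active. Every inactive pair satisfies

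$$\phi_i(D_i+s\tau)=0\quad\text{for all }s\in(0,r]\text{ and }|\tau|\le3.\tag{4}$$

For a coarse pair, this is because both arguments of $\psi$ are below $-11$. For a fine pair, either the indicator vanishes or $|D_i+s\tau|\ge11r$.

Condition on $W_c$, both pairings, the set of active pairs, and the *unordered* $\xi$-values of each active pair. This information determines whether (a)–(d) hold, and we assume that they do. It also determines $S_i$ and $|D_i|$ for the active pairs.

The signs $\sigma_i=\mathrm{sign}(D_i)$ of the active pairs are now independent and uniform. For coarse pairs this is exchangeability. For a fine pair $(a,b)$, the law before conditioning on activity is $\mathcal F\otimes\mathcal F$ conditioned on $U_a\times U_b$. The active region is invariant under exchanging $\xi_a$ and $\xi_b$. It lies within $[c-19r,c+19r]^2\subseteq U_a\times U_b$. Hence the two orders are equally likely.

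**Step 4: one scale.** Fix an admissible s with witness I. For active i, let $f_i(\tau)=\phi_i(|D_i|+s\tau)$. Since $s\le r$, the function $f_i$ and its first two derivatives are $O(1)$.

Let $\chi(y)=y$ for $|y|\le3$, and $\chi(y)=\mathrm{sign}(y)(6-|y|)_+$ otherwise. Define

$$g_i(\tau)=f_i(0)+\int_0^\tau f_i'(\chi(y))\,dy .$$

Then $g_i=f_i$ on $[-3,3]$, $\inf g_i'=\min_{[-3,3]}f_i'$, and $g_i'$ is $O(1)$-Lipschitz. The function $g_i(\tau)+g_i(-\tau)$ is constant for $|\tau|\ge6$, so it is $O(1)$. Because $\phi_i$ is odd,

$$\phi_i(D_i+s\tau)=\sigma_ig_i(\sigma_i\tau)\quad\text{for }|\tau|\le3.\tag{5}$$

A coarse pair has $\inf g_i'\ge0$. If one of its values is in I, the corresponding argument of $\psi$ stays in $[-7,7]$, and so $\inf g_i'\ge s/r$. A fine pair has $\inf g_i'\ge-c_*s/r$. If both of its values are in I, then $|D_i|\le2.5s$, and so $\inf g_i'\ge c_*(1-s/r)$. By (a), (c) and (d),

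$$\sum_{i\text{ active}}(\inf g_i')\,v_iv_i^\top\succeq\Big(\frac sr(c_1-c_*C_1)+c_*c_1\Big)\lambda q\,I\succeq c_*c_1\lambda q\,I .$$

By (b) and (c), we may take $\Lambda\lesssim\lambda T$. Lemma 3.2 thus applies with $\mu\asymp\lambda q$ and

$$\nu\lesssim\frac{\lambda Th}{(\lambda q)^2}=\frac h{\lambda w^2}=\frac1{KL}.$$

Write $\Psi^s$ for the resulting map and $u_s$ for its zero. It is very likely that $\max_a|\langle z_a,u_s\rangle|\le1/4$.

**Step 5: all scales.** Attach to s the numbers $s/r$ and $\min\{|D_i|/s,14\}$ for active i, each rounded down to a multiple of $1/n$. Each number is bounded and monotone in s. The admissible scales therefore fall into $O(n^2)$ classes with equal rounded values, and these classes do not depend on the signs. Apply Step 4 to one representative of each class.

Let s be admissible, with representative $s'$. The function $\psi$ is 1-Lipschitz and constant beyond 11, so the functions $f_i$ for s and $s'$ differ by $O(1/n)$ on $[-3,3]$. Since $|\langle v_i,u_{s'}\rangle|\le1/4$, it follows that $\|\Psi^s(u_{s'})\|\lesssim\sqrt h$. By (2),

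$$|\langle z_a,u_s-u_{s'}\rangle|\lesssim\frac h{\lambda q}\lesssim\frac1{KL}.$$

For large K, then, $\max_a|\langle z_a,u_s\rangle|\le1/2$ for every admissible s.

**Step 6: the output.** Suppose that $\mathrm{err}(\hat\theta)\le s$, and substitute $\theta'=\theta-su$. On the feasible set, $|\langle z_a,u\rangle|\le3$ for all a, and hence $|\langle v_i,u\rangle|\le3$ for all i. By (4) and (5), the gradient of the objective in u equals $s\Psi^s(u)$ there. So the objective is strongly convex on the feasible set. The point $u_s$ is feasible and the gradient vanishes at it. The output is therefore $\theta-su_s$, whose error is at most $s/2$. □

**Lemma B.2.** *After step 2 of* Descend*, it is very likely that $s>0$ and $\mathrm{err}(\hat\theta)\le s$.*

*Proof.* By Lemma B.1, $\sum_iv_iv_i^\top\asymp1$. Let $\Pi$ be the projection onto the vectors of the form $(\langle v_i,u\rangle)_i$, so that $\Pi_{ii}\lesssim h$. Given their magnitudes, the $D_i$ have independent uniform signs, and $D\neq0$ almost surely. Since $\sum_iD_i^2\Pi_{ii}\lesssim h\|D\|^2$, Fact A.5 gives $\|\Pi D\|\le\|D\|/2$ except with probability $2e^{-\Omega(1/h)}$. Recall that $1/h\ge8KL$.

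On this event, $s=\|D-\Pi D\|$ is positive and at least $\|\Pi D\|$. Finally, $\Pi D=(\langle v_i,\hat\theta-\theta\rangle)_i$, so $\mathrm{err}(\hat\theta)\lesssim\sqrt h\,s$. This is at most s for large K. □

**Lemma B.3.** Descend *halts almost surely. On the events in the proof of Theorem 3.1, it calls* Refit *$O(\ln(n\Xi))$ times, where $\Xi$ is the ratio of the largest to the smallest distance between two $\xi$-values in the population.*

*Proof.* A call at scale s requires more than $(m/6)(3w/8)^2>mh$ monitor residuals in an interval of length $3s$. Suppose that a loop never ends. Each call moves the fitted values by at most $2s$, and s is then halved, so $\hat\theta$ converges. In the limit, some set of more than $mh$ candidates has equal residuals. Their scores then lie in a fixed proper subspace, because the dimension of $\bar z_a$ is $\sum_ah_a\le mh$. This has probability zero, as the scores are independent and continuous.

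For the second claim, the initial s is at most $\|D\|$. While $\mathrm{err}(\hat\theta)\le s$, a call requires two $\xi$-values within $5s$ of each other, and each call halves s. □

*Proof of Lemma 3.4.* If $p_a\ge p_b$, then $\sqrt{\hat p_a}\ge\sqrt{\hat p_b}-2\gamma$, which gives the first claim.

For the regret, assume $\Gamma\le1$, and note that $\gamma\le\Gamma/4$. For any $t\in[0,1]$, define $\varpi$ as in the algorithm. Let $k(t)=\sum_a\varpi_a$, and let $G(t)$ be the right side of (1) for $\varpi$ at $y=t^2$.

Candidates with $\sqrt{p_a}\le t-\Gamma$ have $\varpi_a=1$ and contribute nothing to $G(t)$. For an integer $j\ge-1$, consider those with $\sqrt{p_a}\in(t+j\Gamma,\,t+(j+1)\Gamma]$. By the hypothesis on N, there are $\lesssim(j+2)\,n\Gamma(t+\Gamma)$ of them. Each contributes $\lesssim e^{-j}(j+2)^2\,\Gamma(t+\Gamma)$. Summing over j gives $G(t)\lesssim n\Gamma^2(t+\Gamma)^2$.

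Every candidate with $\sqrt{p_a}\le t+\Gamma$ has $\varpi_a\ge e^{-2}$, so $k(t)\gtrsim n(t+\Gamma)^2$. Thus $G(t)/k(t)\lesssim\Gamma^2$. By (1), this proves the bound when the algorithm's t is nonnegative.

If its t is negative, then $\varpi$ is proportional to its value at $t=0$. The regret is then at most $\sum_a\varpi_ap_a/\sum_a\varpi_a=G(0)/k(0)\lesssim\Gamma^2$. □

## C Missing Proofs for Section 4

*Proof of Theorem 4.1.* In part 1, set $\kappa=1$ in the formulas below.

**The instance.** Let $\rho=2\alpha\le1/2$. Let $\mathcal F$ have density $f(x)=\rho e^{-x}$ for $x\ge0$ and $f(x)=\rho e^{\rho x/(1-\rho)}$ for $x<0$. For $\mu\in\mathcal V$, let $P_\mu$ be the law of $X=\mu+\xi$ with the $\xi_a$ drawn independently from $\mathcal F$. This is an instance of our model, with the intercepts absorbed into the $\mathcal F_j$. Its candidates are ordered by $x_a-\mu_a$. We bound the regret under $P_0$. There, $p_a=\rho e^{-x_a}$ whenever $p_a\le2\alpha$.

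**Change of measure.** Let $g=c_0\sqrt{\eta/\alpha}$ for a small absolute constant $c_0\le1$. Suppose that $\mu\in\mathcal V$ has $\|\mu\|=g/\sqrt h$. Then $|\mu_a|\le\sqrt{h_a}\,\|\mu\|\le1$.

Under $P_\mu$, the ratios $Z_a=f(x_a)/f(x_a-\mu_a)$ are independent and have mean 1. We always have $|\ln Z_a|\le|\mu_a|$. We have $|\ln Z_a|\le2\rho|\mu_a|$ unless $\xi_a>-1$, which has probability at most $2\rho$. Hence

$$\mathbb EZ_a^{10}\le1+O\big(\mathbb E(Z_a-1)^2\big)\le1+O(\rho\mu_a^2).$$

Also $\rho\|\mu\|^2\le2c_0^2\ln(1/\delta)$. For small $c_0$, Hölder's inequality gives

$$P_\mu(E)\le\delta\quad\Longrightarrow\quad P_0(E)\le\delta^{0.9}e^{O(\rho\|\mu\|^2)}\le\delta^{0.8}\le n^{-2.4}.\tag{6}$$

**Candidates who must be treated alike.** Let $\mathbf 1_a$ be the a-th standard basis vector, and put

$$\Delta_{ab}=\|H(\mathbf 1_a-\mathbf 1_b)\|,\qquad\mathcal N(a)=\{b:\Delta_{ab}^2\ge h/(4\kappa)\},\qquad w=\frac{\alpha g}{16\sqrt\kappa}.$$

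For $b\in\mathcal N(a)$, take $\mu=gH(\mathbf 1_a-\mathbf 1_b)/(\sqrt h\,\Delta_{ab})$. Then $\mu_a-\mu_b=g\Delta_{ab}/\sqrt h\ge g/(2\sqrt\kappa)$. The event

$$x_a-x_b\le g/(2\sqrt\kappa)\quad\text{and}\quad\pi_a>e^\varepsilon\pi_b$$

violates fairness under $P_\mu$. By (6), its probability under $P_0$ is at most $n^{-2.4}$. The same holds with a and b exchanged.

Under $P_0$, if $p_a,p_b\in[\alpha/2,2\alpha]$ then $|x_a-x_b|\le2|p_a-p_b|/\alpha$. So for each $b\in\mathcal N(a)$, except with probability $2n^{-2.4}$,

$$p_a,p_b\in[\alpha/2,2\alpha]\text{ and }|p_a-p_b|\le4w\quad\Longrightarrow\quad e^{-\varepsilon}\pi_b\le\pi_a\le e^\varepsilon\pi_b.\tag{7}$$

Since H fixes the constant vector, the average of $\Delta_{ab}^2$ over b is $h_a+(R-2)/n$. This is at least h for a candidate $a^*$ of maximum leverage. For $\kappa$-balanced features it is at least $(R-1)/n\ge h/(2\kappa)$ for every a. As $\Delta_{ab}^2\le4h$, in both cases

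$$|\mathcal N(a)|\ge n/(16\kappa).$$

**From similar treatment to regret.** Let $Y^-$ and $Y^+$ be sets of at least N candidates each, with $p_a\le p_{(k)}-y$ on $Y^-$ and $p_a\ge p_{(k)}+y$ on $Y^+$. Suppose that all selection probabilities in $Y^-\cup Y^+$ are within a factor $e^{16}$ of one another. Either all those in $Y^-$ are at most $1/2$, or all those in $Y^+$ are at least $e^{-16}/2$. The equality case of (1) then gives

$$\mathcal R\gtrsim Ny/k.\tag{8}$$

Let $I_j=(\alpha+jw,\,\alpha+(j+1)w]$, and say that a is in $I_j$ if $p_a\in I_j$. We have $kg^2=c_0^2n\eta\ge c_0^2\ln k$. So $nw/\sqrt k$ is as large as we wish once k is large. By Chebyshev's inequality, $|p_{(k)}-\alpha|\le w$ with probability at least $0.9$, even conditionally on the value of any one candidate.

**Part 1.** With probability w, the candidate $a^*$ is in $I_0$. Given this, with probability at least $0.8$, we have $|p_{(k)}-\alpha|\le w$ and each of $I_{-3}$ and $I_2$ contains at least $nw/32$ members of $\mathcal N(a^*)$. Statement (7) holds for all of $\mathcal N(a^*)$ except with probability $2n^{-1.4}\le w/4$.

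All of these events therefore hold together with probability at least $w/2$, which is $\Omega(\sqrt{\alpha\eta})$ and at least $1/n$. On them, the selection probabilities of these members are within a factor $e^{2\varepsilon}$ of one another. By (8) with $y=w$,

$$\mathcal R\gtrsim nw^2/k\asymp\alpha g^2\asymp\eta .$$

**Part 2.** Let $J=\lceil\min\{1/\varepsilon,1/g\}\rceil$. Then $J\le2/g\le2\sqrt k$, and the intervals $I_j$ with $|j|\le3J$ lie in $[\alpha/2,2\alpha]$. Consider three events.

- Statement (7) holds for all a and all $b\in\mathcal N(a)$. This fails with probability at most $n^{-0.4}$.
- We have $|p_{(k)}-\alpha|\le w$. This fails with probability at most $0.1$.
- For every a with $p_a\le2\alpha$ and every $|j|\le3J$, the interval $I_j$ contains at least $nw/(32\kappa)$ members of $\mathcal N(a)$. By the Chernoff bound, this fails with probability at most $2k(6J+1)e^{-nw/(128\kappa)}$.

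For large k, all three hold with probability at least $1/2$. We can then choose $a_j$ in $I_j$ for each $|j|\le3J$, with $a_{j+1}\in\mathcal N(a_j)$. Let $Y^-$ consist of the members of $\mathcal N(a_j)$ in $I_j$, for $-3J\le j<-2J$. Define $Y^+$ likewise for $2J\le j<3J$.

Any two members of $Y^-\cup Y^+$ are joined by at most $6J+2\le16/\varepsilon$ applications of (7). So (8) applies with $N=Jnw/(32\kappa)$ and $y=Jw$, and gives

$$\mathcal R=\Omega_\kappa(\alpha J^2g^2)=\Omega_\kappa\big(\min\{\eta/\varepsilon^2,\ \alpha\}\big)=\Omega_\kappa\big(\min\{h\ln(1/\delta)/\varepsilon^2,\ \alpha\}\big).\qquad\square$$
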